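\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}
\title{Weak Signals in Low-Rank Clutter That Changes in Every Block: Minimax Rates Attained by Volume Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian target of power $\rho$ in a known $d_2$-dimensional subspace of $\R^n$ is observed in white Gaussian noise and unknown clutter of rank at most $d_1$. The clutter has unrestricted power and keeps an angle of at least $\theta\le\pi/4$ from the target subspace. It may change arbitrarily after every $m$ snapshots, and there are no training data. For known noise power, we prove that detection is impossible at every SNR if $m\le d_1$, and possible at every SNR if $m>d_1$. In the latter case, when $m\rho^2$ is below a constant, the minimax number of blocks is of order
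\[
(n\cot^4\theta)^{(d_1+1-d_2)_+}\,(m\rho^2)^{-(d_1+1)},
\]
with constants depending only on $d_1,d_2$ and the error probability. A detector built from volumes attains this rate. If the noise power also changes arbitrarily within a fixed interval, and $m$ and $n-d_2$ exceed constants depending on $d_1$, there is still no SNR wall. For $d_2=1$ the minimax order then becomes $(n\cot^4\theta)^{2d_1}(m\rho^2)^{-(2d_1+1)}$.
\end{abstract}

\section{Introduction}
This paper studies subspace detection when the clutter does not stay the same long enough to be learned.

\begin{Problem}
Let $H_S\subset\R^n$ be a known subspace of dimension $d_2\ge1$, with projector $P_S$. Fix $d_1\ge1$ with $n\ge d_1+d_2$, and fix $0<\theta\le\pi/4$, $\rho>0$ and $\kappa\ge1$. We observe $L$ independent blocks. Block $l$ consists of $m$ independent snapshots with law
\begin{equation}\label{model}
\mathcal N(0,\ \iota\rho P_S+C_l+\sigma_l^2\Id).
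\end{equation}
The unknown clutter covariance $C_l\succeq0$ has rank at most $d_1$, and all principal angles between its range and $H_S$ are at least $\theta$. The unknown noise power $\sigma_l^2$ lies in $[1,\kappa]$. Nothing else is assumed about these two sequences. Is $\iota=0$, or is $\iota=1$?
\end{Problem}

For $0<\delta\le1/8$, let $L^*$ be the least $L$ for which some detector, possibly randomized, has both error probabilities at most $\delta$ for all admissible sequences $(C_l,\sigma_l)$.

If the clutter subspaces and the noise power are known, the matched subspace detector \cite{SF} needs order $\rho^{-2}$ blocks as $\rho\to0$. Shi, Zhang and Wang \cite{SZW} removed the need to know the clutter by measuring volumes, a tool used earlier in multichannel detection \cite{CGS}. They showed that a noiseless decision can be made at a breakpoint of $d_1+1$ samples. They also named non-homogeneous clutter as a main weakness of detectors that learn the background first, and argued that a volume detector avoids it. Their theorem, however, assumes one clutter covariance for the whole record. The likelihood ratio tests of \cite{SB} also use one interference subspace, and the heterogeneous model of \cite{Het} varies the clutter power and uses training data.

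It is not clear beforehand that Problem 1 can be solved at low SNR, since every block brings new nuisance parameters, as in the Neyman--Scott problem \cite{NS}. Model uncertainty often produces an \emph{SNR wall}, a level below which no amount of data suffices \cite{TS}. For example, uncertain noise coloring produces a wall for the maximum--minimum eigenvalue detector \cite{BDAM}.

We determine $L^*$ for weak targets. For known noise power, the noiseless breakpoint $d_1+1$ is exactly the block length at which detection becomes possible, and then there is no wall. With the other parameters fixed, $L^*$ grows as $\rho^{-2(d_1+1)}$, and a volume detector is optimal up to constants. Uncertain noise power creates no wall either, provided the blocks and the array are not too small. For a one-dimensional target it changes the growth to $\rho^{-2(2d_1+1)}$. Both laws are also sharp in $n$, $m$ and $\theta$. We know of no earlier minimax bounds for Problem 1.

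Several tools are borrowed. Kong and Valiant \cite{KV} use unbiased polynomials and moment matching to draw inferences about a fixed model that cannot be learned. The first unmatched moment also determines the SNR exponent in multi-reference alignment \cite{BRW}. Splitting a Gaussian observation into independent copies is a standard device \cite{Nem}. Off-diagonal minors have long been used to remove noise in factor analysis \cite{DSS}. Sums of principal minors are used in \cite{MWY} for a different hypothesis about many covariance matrices. The new ingredients are volume inequalities that hold for all admissible clutter, statistics whose guarantees do not depend on the clutter power, and the matching least favorable priors.

Section II gives background, and Section III treats the noiseless geometry. Section IV presents the detectors and the theorems, which are proved in the appendices.

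\section{Preliminary Background}
We write
\[
r=d_1,\quad d=d_2,\quad N=n-d,\quad\beta=\cot\theta\ge1,\quad\zeta=\rho\sqrt m,\quad\eta=\beta^2\sqrt N/\zeta .
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $r$ and $d$, and also on $\kappa$ where $\kappa>1$. We write $e_k$ for the $k$th elementary symmetric function of the eigenvalues of a matrix.

\subsection{Principal Angles}
Take $H_S$ to be spanned by the first $d$ coordinates. Split an $n\times m$ matrix as $M=\binom XU$, where $X$ has $d$ rows. We call $M$ a \emph{clutter matrix} if $U$ has rank at most $r$ and $X=BU$ for some $B$ with $\|B\|\le\beta$. This is the rank and angle condition of Problem 1 for the column space of $M$.

A block is therefore $Y=M+\iota S+W$. Here $M$ is a clutter matrix, $W$ is white noise, and the first $d$ rows of $S$ have independent $\mathcal N(0,\rho)$ entries, its other rows being zero. Similarly, an admissible covariance has the form
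\begin{equation}\label{graph}
C=\binom B\Id Q\binom B\Id^{T},\qquad Q\succeq0,\quad\operatorname{rank}Q\le r,\quad\|B\|\le\beta .
\end{equation}

\subsection{Volumes}
For a set $I$ of rows let $\vol^2(M_I)=\det(M_IM_I^T)$. Adding a row multiplies the volume by the distance of that row from the span of the others. Say that $I$ has \emph{type} $(j,k)$ if it consists of $j$ rows of $X$ and $k$ rows of $U$. Define
\begin{equation}\label{vjk}
v_{j,k}(M)=\frac{\beta^{2k}}{(m\rho)^{j+k}}\sum_{I\text{ of type }(j,k)}\vol^2(M_I),\qquad v_{0,0}=1.
\end{equation}
The sum is the coefficient of $a^jb^k$ in $\det(\Id+aX^TX+bU^TU)$, so it is invariant under rotations of the rows of $U$.

\subsection{Polynomials of Gaussian Vectors}
Let $f\ne0$ be a polynomial of degree at most $D$ in a nondegenerate Gaussian vector, and put $q=\|f\|_2$. Its $L^1$, $L^2$ and $L^4$ norms agree up to factors depending only on $D$ \cite{Jan}. The Carbery--Wright inequality \cite{CW} gives $\mathbb P(|f|\le tq)\le c_1Dt^{1/D}$ for an absolute constant $c_1$.

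\begin{Lemma}\label{norm}
Let $f_0,\dots,f_{2D+1}$ be independent copies of $f$, and let $\Omega=1/\max_{i\ge1}|f_i|$. Then $\E\Omega$ and $(\E\Omega^2)^{1/2}$ both equal $1/q$ up to factors depending only on $D$. In particular, $\phi=f_0\Omega$ has mean $\E f\cdot\E\Omega$, and $\E\phi^2$ is bounded in terms of $D$ alone.
\end{Lemma}
\begin{proof}
We have $\mathbb P(q\Omega\ge x)\le(c_1D)^{2D+1}x^{-2-1/D}$, which gives the upper bounds. Jensen's inequality gives $\E\Omega\ge1/(q\sqrt{2D+1})$.
\end{proof}

\section{Volume Inequalities in a Noiseless Environment}
\subsection{Main Idea}
The volume of $r+1$ rows vanishes on clutter. This alone does not reveal the target, because the clutter may be weak or have smaller rank. In those cases the angle condition constrains the lower-dimensional volumes, and we combine all these constraints in one polynomial.

If $d>r+1$, the detector discards all but $r+1$ target coordinates. Clutter matrices remain clutter matrices. So in this section we assume $d\le r+1$, and we put $k_*=r+1-d$.

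\begin{Lemma}\label{vol}
Let $m\ge r+1$ and let $M$ be a clutter matrix. Then:
\begin{enumerate}
\item[(i)] $v_{j,k}(M)=0$ if $j+k>r$;
\item[(ii)] $v_{j,k}(M)\le(k+1)\,v_{j-1,k+1}(M)$ if $j\ge1$;
\item[(iii)] $\E_S\,v_{j,k}(M+S)\gtrsim\sum_{i\le j}v_{i,k}(M)$ if $j\le d$ and $j+k\le r+1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (i) is the rank condition. For (ii), let $I$ have type $(j-1,k)$, and let $\Pi_I$ project onto the orthogonal complement of its rows. Since $X=BU$,
\[
\vol^2(M_I)\|X\Pi_I\|_F^2\le\beta^2\vol^2(M_I)\|U\Pi_I\|_F^2 .
\]
Sum over $I$. The left side counts each squared volume of type $(j,k)$ exactly $j$ times. The right side counts each one of type $(j-1,k+1)$ exactly $k+1$ times.

For (iii), expand the exterior product of the rows of $(M+S)_I$. Terms that use different sets of rows of $S$ are orthogonal. Adding a row of $S$ to $l\le r$ rows multiplies the expected squared volume by $\rho(m-l)\ge m\rho/(r+1)$. Finally, every set of type $(i,k)$ lies in a set of type $(j,k)$.
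\end{proof}

\subsection{The Separating Polynomial}
For a constant $A\ge1$, to be chosen in terms of $r$ and $d$, let $h=h_+-h_-$, where
\begin{equation}\label{h}
h_+=\sum_{k<k_*}A^kv_{1,k}+A^{k_*}v_{d,k_*},\qquad
h_-=\sum_{k<k_*}A^k(k+1)\,v_{0,k+1}.
\end{equation}
Put $\mathcal D=\sum_{k\le k_*}v_{0,k}(M)+\sum_{j\le d}v_{j,k_*}(M)$. By Lemma \ref{vol}, every clutter matrix satisfies
\begin{equation}\label{sep}
h(M)\le0,\qquad
\E_Sh_+(M+S)\gtrsim\mathcal D,\qquad
h_-(M+S)=h_-(M)\lesssim A^{-1}\E_Sh_+(M+S),
\end{equation}
with constants independent of $A$. The last bound holds because $\E_Sh_+\gtrsim\sum_{k\le k_*}A^kv_{0,k}$. Iterating (ii) until $j=0$ or $k=k_*$ also gives
\begin{equation}\label{dom}
v_{j,k}(M)\lesssim\mathcal D\qquad(j\le d,\ k\le k_*).
\end{equation}

\section{The Volume Detector in a Noisy Environment}
\subsection{Main Idea}
Two obstacles remain. Noise biases squared volumes, and a bias that depends on the clutter is not reduced by averaging over blocks. Also, a few blocks with strong clutter can dominate an average. We remove the bias by correlating volumes from independent copies of a block. We control the strong blocks with Lemma \ref{norm}, which preserves the sign of the mean exactly.

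\subsection{The Proposed Detector}
Let $\kappa=1$.
\begin{itemize}
\item \textbf{Initial Step:} Set $\nu=8r+12$ and $\mu=c\,\zeta^d\eta^{-k_*}$, for a small constant $c=c(r,d)>0$.
\item \textbf{Step 1:} Given a block $Y$, draw independent standard Gaussian matrices $G_1,\dots,G_\nu$ with average $\bar G$. Form $Y^{(a)}=Y+\sqrt\nu\,(G_a-\bar G)$. Given $M+\iota S$, these matrices are independent, with mean $M+\iota S$ and white noise of variance $\nu$.
\item \textbf{Step 2:} Define $\hat v_{j,k}$ by replacing $\vol^2(M_I)$ in \eqref{vjk} with $\det(Y^{(1)}_IY_I^{(2)T})$. Substitute these in \eqref{h} to obtain $\hat h_0$. The other disjoint pairs of copies give $\hat h_1,\dots,\hat h_{4r+5}$.
\item \textbf{Step 3:} Compute $\phi=\hat h_0/\max_{i\ge1}|\hat h_i|$.
\item \textbf{Step 4:} Average $\phi$ over a batch of order $\mu^{-2}$ blocks and compare the average with $\mu/2$. Take a majority vote over order $\log(1/\delta)$ batches.
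\end{itemize}

\emph{Remark 1.} The $\hat v_{j,k}$ are rescaled coefficients of $\det(\Id+aX^{(2)T}X^{(1)}+bU^{(2)T}U^{(1)})$, so a block is processed in polynomial time. No clutter subspace is estimated.

\emph{Remark 2.} Step 1 needs the noise power. For $\kappa>1$ we use disjoint groups of snapshots in its place, and we correlate volumes seen through two mutually orthogonal frames, between which white noise has no correlation. That detector is given in Appendix B.

\subsection{Theoretical Properties}
\begin{Theorem}[Known noise power]\label{T1}
Let $\kappa=1$.
\begin{enumerate}
\item[(a)] If $m\le d_1$, then $L^*=\infty$ for every $\rho>0$. If $m\ge d_1+1$, then $L^*<\infty$ for every $\rho>0$.
\item[(b)] There is $c_0=c_0(d_1,d_2)>0$ such that, if $m\ge d_1+1$ and $m\rho^2\le c_0$,
\begin{equation}\label{law1}
L^*\asymp\frac{(n\cot^4\theta)^{(d_1+1-d_2)_+}}{(m\rho^2)^{d_1+1}}\,\log\frac1\delta .
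\end{equation}
The detector above attains this order. It does so for arbitrary clutter matrices that are independent of the target and the noise.
\item[(c)] For every $m$ and $\rho$ there are two priors on the admissible clutter covariances, one for each hypothesis, under which a block has the same moments up to order $2d_1+1$.
\end{enumerate}
\end{Theorem}

If the clutter is drawn afresh from the priors in (c) for each block, the pooled sample covariance, from which the detector of \cite{SZW} is computed, has the same limit with and without the target. Thus volumes should be formed inside each block and averaged afterwards. The leading term of $h$ has degree $2d_1+2$, and by (c) no polynomial of lower degree in a block can separate the hypotheses in mean.

\begin{Theorem}[Unknown and changing noise power]\label{T2}
Let $\kappa>1$. There are $N_0=N_0(d_1)$ and $c_0=c_0(d_1,\kappa)>0$ with the following property. Suppose $n-d_2\ge N_0$ and $m\ge(16d_1+12)(d_1+1)$. Then $L^*<\infty$ for every $\rho>0$. If also $m\rho^2\le c_0$, then
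\begin{equation}\label{law2}
L^*\lesssim\frac{(n\cot^4\theta)^{2d_1}}{(m\rho^2)^{2d_1+1}}\,\log\frac1\delta ,
\end{equation}
and for $d_2=1$ the reverse inequality holds as well.
\end{Theorem}

For example, take one interferer and a one-dimensional target, with $m$ and $\theta$ fixed. The number of blocks is of order $n\rho^{-4}$ when the noise power is known, and of order $n^2\rho^{-6}$ when it is not.

\section{Conclusion}
Low-rank clutter that changes in every block causes no SNR wall, provided the noise power is known and a block is longer than the clutter rank. Its cost is an SNR exponent fixed by that rank, and volume detectors attain this exponent. We have not determined $L^*$ for $m\rho^2>c_0$, nor the dependence of the constants on $d_1$ and $d_2$. For uncertain noise power, short blocks, small arrays and the sharp rate for $d_2>1$ remain open.

\appendices
\section{Proof of Theorem \ref{T1}}
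\subsection{A Second Moment Bound}
\begin{Lemma}\label{cross}
Let $M,M'$ be $k\times m$ matrices with $k\le r+1$. Let $W,W'$ be independent white Gaussian noise matrices with entry variance $\lesssim1$. Then
\[
\E\det\big((M+W)(M'+W')^T\big)^2\lesssim\det(\sqrt m\,\Id+MM^T)\det(\sqrt m\,\Id+M'M'^T).
\]
\end{Lemma}
\begin{proof}
Rotate the columns so that $M$ and $M'$ vanish beyond column $2k$, and expand by Cauchy--Binet over sets of $k$ columns. Group the sets by their part beyond column $2k$. Each group has boundedly many terms. Different groups are orthogonal, because we may change the sign of such a column of $W$ alone.

There are $\lesssim m^p$ sets with $p$ columns beyond $2k$. For each of them, the minor of $M+W$ has second moment $\lesssim\sum_{l\le k-p}e_l(MM^T)$, and likewise for $M'+W'$. Since $m^p\le m^{(k-l)/2}m^{(k-l')/2}$ for $l,l'\le k-p$, the bound follows.
\end{proof}

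\subsection{The Upper Bound}
Assume $m\ge r+1$, $d\le r+1$ and $\zeta\le1$, so that $\eta\ge1$. Condition on the clutter matrices, and consider one block with clutter $M$.

Given $M'=M+\iota S$, Cauchy--Binet and the multilinearity of minors give $\E\hat h_0=h(M')$. Let $q(M')$ be the conditional $L^2$ norm of $\hat h_0$, and let $\omega(M')$ be the conditional mean of $\Omega=1/\max_{i\ge1}|\hat h_i|$. Lemma \ref{norm} with $D=2r+2$ gives
\[
\E[\phi\mid M']=h(M')\,\omega(M'),\qquad\omega(M')\asymp1/q(M'),\qquad\E[\phi^2\mid M']\lesssim1 .
\]
So $\E_0\phi\le0$ by \eqref{sep}, where subscripts indicate the value of $\iota$.

Let $q=q(M)$. The likelihood ratio of $M+S+W$ to $M+W$ has second moment $(1-\rho^2)^{-dm/2}\lesssim1$. By Cauchy--Schwarz,
\[
\E_S\,\omega(M+S)\lesssim(\E_0\Omega^2)^{1/2}\lesssim1/q,\qquad
\E_S\,q(M+S)^2\lesssim(\E_0\hat h_0^4)^{1/2}\lesssim q^2 .
\]
Now $h_+(M+S)$ is a nonnegative Gaussian polynomial of bounded degree. By the Paley--Zygmund inequality it exceeds half its mean with probability $\gtrsim1$. By Markov's inequality, $q(M+S)\lesssim q$ on at least half of that event. Hence
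\[
\E_S[h_+\omega]\gtrsim\E_Sh_+/q,\qquad\text{while}\qquad\E_S[h_-\omega]\lesssim A^{-1}\E_Sh_+/q
\]
by \eqref{sep}. None of these constants depends on $A$. We fix $A$ large enough to obtain $\E_1\phi\gtrsim\mathcal D/q$.

To bound $q$, rotate the rows of $U$ so that only the first $r$ are nonzero, and call the others \emph{outer}. The law of $\hat v_{j,k}$ is unchanged. Terms of $\hat v_{j,k}$ with different sets of outer rows are orthogonal, because we may change the sign of an outer row in $Y^{(1)}$ alone. There are $\lesssim N^p$ sets $I$ with $p$ outer rows. For each of them,
\[
\det(\sqrt m\,\Id+M_IM_I^T)=\sum_{I'\subset I}m^{(|I|-|I'|)/2}\vol^2(M_{I'}),
\]
and only subsets of type $(j',k')$ with $k'\le k-p$ contribute. Lemma \ref{cross} therefore gives
\[
\|\hat v_{j,k}\|_2\lesssim\sum_{j'\le j,\ k'\le k}\zeta^{-(j-j')}\eta^{k-k'}v_{j',k'}(M).
\]
By \eqref{dom}, $q\lesssim\zeta^{-d}\eta^{k_*}\mathcal D$. Thus $\E_1\phi\ge\mu$ if $c$ is small enough.

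We have shown that every block satisfies
\begin{equation}\label{gap}
\E_0\phi\le0,\qquad\E_1\phi\ge\mu,\qquad\E_\iota\phi^2\lesssim1 .
\end{equation}
By Chebyshev's inequality, a batch of order $\mu^{-2}$ blocks errs with probability at most $1/4$. Hoeffding's inequality for the vote then gives $L^*\lesssim\mu^{-2}\log(1/\delta)$. Since $\mu^{-2}\asymp(N\beta^4)^{k_*}\zeta^{-2(r+1)}$, this is the upper bound in \eqref{law1}.

If $\zeta>1$, add independent noise of variance $t$ and divide by $\sqrt{1+t}$. This gives Problem 1 with target power $\rho/(1+t)$. Hence $L^*<\infty$ for every $\rho$. The same reduction works for $\kappa>1$.

\subsection{Short Blocks}
Let $m\le r$. In each block independently, draw $B$ uniformly from the unit Frobenius ball of $d\times r$ matrices. Use the clutter with nonzero rows $t\binom{BG}{G}$, where $G$ is an $r\times m$ standard Gaussian matrix. Given $B$, this is admissible Gaussian clutter.

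Almost surely $G$ has rank $m$, so given $G$ the matrix $BG$ has a density on $\R^{d\times m}$. Adding the target translates $BG$ by $S/t$. Translation is continuous in $L^1$, so by dominated convergence the total variation distance between the two hypotheses tends to zero as $t\to\infty$, for each fixed $L$. This completes (a).

\subsection{From Matched Moments to a Lower Bound}
From now on $d$ is arbitrary. Write a symmetric matrix in blocks as
\[
K=(P,R,Q)=\begin{pmatrix}P&R^T\\R&Q\end{pmatrix},\qquad P\in\R^{d\times d}.
\]
Give the entries of $P,R,Q$ the \emph{weights} $0,1,2$. A polynomial in $K$ is \emph{$(a_0,b_0)$-low} if each of its monomials has degree less than $a_0$ or weight less than $b_0$. It is \emph{invariant} if it is unchanged by $(R,Q)\mapsto(OR,OQO^T)$ for all orthogonal $O$. Put $D_O=\diag(\Id_d,\beta^{-1}O)$ and $P_S^\perp=\Id-P_S$.

\begin{Lemma}\label{hell}
Let $\pi_0,\pi_1$ be finitely supported laws on matrices
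\[
K=\diag(J,0)+(s/N)P_S^\perp,\qquad J\in\R^{(d+r)\times(d+r)},\quad\|J\|,|s|\le\Lambda .
\]
Suppose they agree on all invariant $(a_0,b_0)$-low polynomials. Let $p_\iota$ be the law of $m$ snapshots with covariance $\Id+\rho D_OKD_O^T$, mixed over $K\sim\pi_\iota$ and an independent Haar matrix $O$. If $\zeta$ is small enough, then
\[
H^2:=\int(\sqrt{p_1}-\sqrt{p_0})^2\lesssim\zeta^{2a_0}(N\beta^4)^{-b_0/2}.
\]
Here the constants depend only on $r,d,\Lambda,a_0,b_0$.
\end{Lemma}
\begin{proof}
Let $\ell_E$ be the likelihood ratio of $\mathcal N(0,\Id+E)^{\otimes m}$ to pure noise, and let $\ell_\iota$ be that of $p_\iota$. Norms are taken under pure noise. We have
\[
H^2\le\E[(\ell_1-\ell_0)^2/\ell_0]\le\|\ell_1-\ell_0\|_4^2\,\|1/\ell_0\|_2 .
\]
Each $E=\rho D_OKD_O^T$ has $\|E\|_F\lesssim\rho$. Taking the product over its eigenvalues $\lambda$,
\[
\E\ell_E^{-2}=\prod\big[(1+\lambda)^3/(1+3\lambda)\big]^{m/2}\lesssim1 .
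\]
So $\|1/\ell_0\|_2\lesssim1$ by Jensen's inequality.

The Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ maps $\ell_{3E}$ to $\ell_E$, and it is a contraction from $L^2$ to $L^4$ \cite{Jan}. Also $\E\ell_E\ell_{E'}=\det(\Id-EE')^{-m/2}$. With $\Delta=\pi_1-\pi_0$, it follows that
\begin{equation}\label{chi}
\|\ell_1-\ell_0\|_4^2\le\iint\E_OF(9\rho^2,\beta^{-2})\,\Delta(dK)\Delta(dK'),
\end{equation}
where
\[
F(z,w)=\det(\Id-zZ^TKZK')^{-m/2},\qquad Z=\diag(\Id_d,wO).
\]
After averaging over $O$, the coefficient of $z^aw^b$ in $F$ is an invariant polynomial in $K$ of degree $a$ and weight $b$. It contributes nothing to \eqref{chi} unless $a\ge a_0$ and $b\ge b_0$.

Write $K=\Phi\tilde J\Phi^T$ with $\tilde J=\diag(J,s\Id_N)$. Here $\Phi$ consists of the first $d+r$ coordinate vectors, followed by the last $N$ coordinate vectors divided by $\sqrt N$. Let $\Gamma=\Phi^TZ\Phi$, and let $O_r$ be the leading $r\times r$ block of $O$. Then $F=\det(\Id-z\Gamma^T\tilde J\Gamma\tilde J')^{-m/2}$ and
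\[
\|\Gamma\|_F^2=d+|w|^2\xi^2,\qquad\xi^2=\|O_r\|_F^2+(2r+1)/N\le r+3 .
\]
For a small constant $c_2$, consider $|z|\le c_2/m$ and $|w|\le2\sqrt{r+3}/\xi$. There the matrix $z\Gamma^T\tilde J\Gamma\tilde J'$ has nuclear norm at most $1/(2m)$, so $F$ is analytic and $|F|\le2$. For small $\zeta$, both coordinates of $(9\rho^2,\beta^{-2})$ are within half of these radii. By Cauchy's estimates the Taylor series converges uniformly at this point, and its terms with $a\ge a_0$, $b\ge b_0$ sum to $\lesssim\zeta^{2a_0}(\xi/\beta^2)^{b_0}$. Finally $\E\xi^{b_0}\lesssim N^{-b_0/2}$, since each entry of $O$ is a coordinate of a uniform unit vector.
\end{proof}

If $p_0,p_1$ are mixtures over the two hypotheses, we draw the parameters independently in each block. The two error probabilities then sum to at least $\frac12(1-H^2/2)^{2L}$ \cite{Tsy}. When $H^2\le1$, this gives
\begin{equation}\label{lecam}
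L^*\gtrsim H^{-2}\log(1/\delta).
\end{equation}

\subsection{Construction of the Priors}
\begin{Lemma}\label{interp}
Let $\mathcal F$ be a finite-dimensional space of continuous functions on a metric space $\mathcal X$, containing the constants. Suppose no nonzero member vanishes on $\mathcal X_0\subset\mathcal X$. Then there are $x_1,\dots,x_p\in\mathcal X_0$ with the following property. For all $x_i',x_i''\in\mathcal X$ close enough to $x_i$, some probability vector $w$ satisfies $\sum_iw_if(x_i')=p^{-1}\sum_if(x_i'')$ for all $f\in\mathcal F$.
\end{Lemma}
\begin{proof}
Choose $p=\dim\mathcal F$ points of $\mathcal X_0$ whose evaluation matrix is invertible. The solution $w$ is continuous in $(x',x'')$, and all its entries equal $1/p$ at $x'=x''=x$. Taking $f=1$ shows that they sum to one.
\end{proof}

\begin{Lemma}\label{polar}
Let $f$ be a polynomial of degree at most $k$ on symmetric matrices. If $f$ vanishes on a nonempty relatively open set of positive semidefinite matrices of rank $k$, then $f=0$.
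\end{Lemma}
\begin{proof}
The polynomial $f(\sum_{i\le k}u_iu_i^T)$ in the vectors $u_i$ vanishes on an open set, hence identically. For $a\le k$, take the coefficient of $t_1\cdots t_a$ in $f(\sum_it_iu_iu_i^T)$. It shows that the polarization of the degree-$a$ part of $f$ vanishes on the matrices $u_iu_i^T$. These span the symmetric matrices.
\end{proof}

Let $\mathcal K$ be the set of $(d+r)\times(d+r)$ matrices of the form \eqref{graph} with $Q\succ0$ and $\|B\|<1$. It is a cone, and it is open among positive semidefinite matrices of rank $r$. For $J\in\mathcal K$, the covariance $\rho D_O\diag(J,0)D_O^T$ is admissible. Let $k_*=(r+1-d)_+$. We construct laws $\pi_0$ on $\mathcal K$ and $\pi_1$ on $\mathcal K+P_S$ that agree on all $(r+1,2k_*)$-low polynomials in $J$.

Suppose first that $d>r$. Then low means of degree at most $r$. By Lemma \ref{polar}, Lemma \ref{interp} applies with $\mathcal X_0=\mathcal K$. Take $x_i'=x_i$ and $x_i''=x_i+\varepsilon P_S$ for a small $\varepsilon>0$, and divide all atoms by $\varepsilon$.

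Now let $d\le r$. By Lemma \ref{polar}, there is a finite set $\mathcal Z\subset\mathcal K$, all of whose members have $P\succ0$, on which no nonzero polynomial of degree at most $r$ vanishes. Let $\mathcal A$ be the set of their $P$ blocks. Let $\mathcal X$ be the set of symmetric matrices with $P\in\mathcal A$. The restrictions of low polynomials to $\mathcal X$ form a finite-dimensional space $\mathcal F$.

Suppose a low polynomial vanishes on $\mathcal X_0=\mathcal K\cap\mathcal X$. This set is preserved by $(P,R,Q)\mapsto(P,tR,t^2Q)$ for $t\ge1$. So each component $f$ of fixed weight vanishes on it. There are two cases.
\begin{itemize}
\item If the weight is at least $2k_*$, then $f$ has degree at most $r$. It vanishes on $\mathcal Z$, so $f=0$.
\item Otherwise $f$ has degree at most $r-d$ in $Q$. Fix a point of $\mathcal Z$, with first block $P$. Near it, $\mathcal X_0$ contains the matrices $(P,R,RP^{-1}R^T+\Gamma)$, where $R$ ranges over an open set and $\Gamma$ over an open set of positive semidefinite matrices of rank $r-d$. Lemma \ref{polar}, applied to $\Gamma$, gives $f(P,\cdot,\cdot)=0$. So $f$ vanishes on $\mathcal X$.
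\end{itemize}
Thus Lemma \ref{interp} applies. For $J=(P,R,Q)\in\mathcal K$ with $P\succ0$, define
\begin{equation}\label{shift}
J^\tau=\big(P,\ R,\ Q+R[(P-\tau\Id)^{-1}-P^{-1}]R^T\big).
\end{equation}
The matrices $J^\tau-\tau P_S$ and $J$ have the same Schur complement. Hence $J^\tau-\tau P_S\in\mathcal K$ for small $\tau$. Take $x_i'=x_i$ and $x_i''=x_i^\varepsilon$, and divide all atoms by $\varepsilon$.

In both cases the laws depend only on $r$ and $d$. Lemma \ref{hell} with $s=0$, $a_0=r+1$ and $b_0=2k_*$, together with \eqref{lecam}, gives the lower bound in \eqref{law1}. Given $O$, a moment of order $2a$ of a block is a polynomial of degree at most $a$ in $J$, and odd moments vanish. This proves (c).\qed

\section{Proof of Theorem \ref{T2}}
Discarding target coordinates reduces the upper bound to $d=1$. We assume $d=1$ throughout and write $P_S=\mathbf e\mathbf e^T$.

\subsection{The Upper Bound}
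Assume $\zeta\le1$ and put $N'=\lfloor(N-1)/2\rfloor$. From a Haar orthonormal basis of $H_S^\perp$, take one vector $o$ and two further disjoint sets $O_1,O_2$ of $N'$ vectors each. The frames
\[
F_1=[(\mathbf e+o)/\sqrt2,\ O_1],\qquad F_2=[(\mathbf e-o)/\sqrt2,\ O_2]
\]
are orthonormal, and $F_1^TF_2=0$. Index their columns by $0,\dots,N'$.

Let $\Sigma$ be the covariance \eqref{model}, with clutter \eqref{graph}. The matrix $G=F_1^T\Sigma F_2$ does not depend on the noise power, and the target only adds $\rho/2$ to $G_{00}$. In the sums below, $I$ and $I'$ range over $k$-subsets of $\{1,\dots,N'\}$, and $0I$ means $\{0\}\cup I$. For $0\le k\le r$ define
\[
w_k=\Big(\frac{\beta^2}\rho\Big)^{2k}\E_O\sum_{I,I'}(\det G_{I,I'})^2,\qquad
g_k=\frac1\rho\Big(\frac{\beta^2}\rho\Big)^{2k}\E_O\sum_{I,I'}\det G_{I,I'}\det G_{0I,0I'} .
\]
The target leaves $w_k$ unchanged and adds $w_k/2$ to $g_k$. Put $u_k=(\beta^2/\rho)^{2k}e_k(Q^2)$, so that $u_{r+1}=0$, and put $\mathcal D=\sum_{k\le r}u_k$.

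\emph{Separation.} The sum defining $w_k$ is $e_k$ of the squared singular values of $O_1^TQO_2$. These are at most those of $Q$. Let $V$ be an orthonormal $r$-frame whose span contains the range of $Q$. As $N\to\infty$, $V^TO_iO_i^TV\to\Id/2$ in probability. So for $N\ge N_0$ both matrices dominate $\Id/4$ with probability at least $1/2$, and on that event each singular value of $O_1^TQO_2$ is at least a quarter of the corresponding one of $Q$. Hence $w_k\asymp u_k$.

Next,
\begin{equation}\label{psi}
F_i^T\binom B\Id=\diag(\beta,\Id)\Psi_i,\qquad\|\Psi_i\|\le\sqrt3 .
\end{equation}
Without the target, it follows that $\sum_{I,I'}(\det G_{0I,0I'})^2\lesssim\beta^4e_{k+1}(Q^2)$. By Cauchy--Schwarz, $|g_k|\lesssim\sqrt{u_ku_{k+1}}$. So for a large constant $A$, the target-free values satisfy
\[
\sum_{k\le r}A^{2k}|g_k|\le\tfrac18\sum_{k\le r}A^{2k}w_k .
\]
Therefore $h=\sum_{k\le r}A^{2k}(g_k-w_k/4)$ satisfies $h\le0$ if $\iota=0$, and $h\gtrsim\mathcal D$ if $\iota=1$.

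\emph{Estimation.} Take $16r+12$ disjoint groups of snapshots from the block, each of size $m'=\lfloor m/(16r+12)\rfloor\ge r+1$. For a group $Y$, let $\xi_{I,I'}$ be the $(I,I')$ minor of $F_1^TYY^TF_2$ divided by $m'(m'-1)\cdots(m'-|I|+1)$. By Cauchy--Binet it is unbiased for $\det G_{I,I'}$.

In $w_k$ and $g_k$, estimate the two factors from two different groups, keeping the average over $O$. This gives an unbiased polynomial $\hat h$ of degree at most $4r+2$. The block supplies $8r+6$ independent copies of it. Form $\phi$ as in Lemma \ref{norm}. Then $\E_\iota\phi^2\lesssim1$, $\E_0\phi\le0$ and $\E_1\phi\gtrsim\mathcal D/\|\hat h\|_2$.

\emph{Second moment.} By Minkowski's inequality it suffices to bound the norm for fixed $O$. The sums over $I,I'$ are invariant under separate rotations of the columns of $O_1$ and of $O_2$. So we may assume that rows of $F_i^TY$ with index above $r$ contain only noise. Call these indices outer.

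The noises seen through $F_1$ and $F_2$ are independent. Apply Lemma \ref{cross} given the clutter and the target. Then average over them, using Cauchy--Schwarz and the equivalence of $L^1$ and $L^2$ norms. For all index sets of equal size at most $r+1$, this gives
\[
\E\xi_{I,I'}^2\lesssim\psi_1(I)\psi_2(I'),\qquad
\psi_i(I)=\det\big(m^{-1/2}\Id+[F_i^T(C+\iota\rho P_S)F_i]_{I,I}\big).
\]
Terms with different outer indices are orthogonal, because we may change the sign of an outer row in one group alone. Thus, before scaling, the estimators of $w_k$ and $g_k$ have $L^2$ norms $\lesssim T_k$ and $\lesssim(T_kT_k')^{1/2}$, where
\[
T_k=\max_i\sum_I\psi_i(I)^2,\qquad T_k'=\max_i\sum_I\psi_i(0I)^2 .
\]
Expand $\psi_i$ in principal minors. A minor that contains an outer index vanishes. By \eqref{psi}, a minor on $l$ nonzero indices has square $\lesssim e_l(Q^2)$. If the index $0$ is added, its square is $\lesssim\beta^4e_{l+1}(Q^2)+\rho^2e_l(Q^2)$. There are $\lesssim N^p$ sets with $p$ outer indices, and for these $l\le k-p$. Since $\rho^2\le1/m$,
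\[
T_k\lesssim\sum_{l\le k}(N/m)^{k-l}e_l(Q^2),\qquad
T_k'\lesssim\sum_{l\le k}(N/m)^{k-l}\big[m^{-1}e_l(Q^2)+\beta^4e_{l+1}(Q^2)\big].
\]
Hence $(\beta^2/\rho)^{2k}T_k\lesssim\eta^{2r}\mathcal D$ and $\rho^{-2}(\beta^2/\rho)^{2k}T'_k\lesssim\zeta^{-2}\eta^{2r}\mathcal D$. It follows that $\|\hat h\|_2\lesssim\zeta^{-1}\eta^{2r}\mathcal D$. So \eqref{gap} holds with $\mu\asymp\zeta\eta^{-2r}$, and Step 4 gives \eqref{law2}. Finiteness for all $\rho$ follows by adding noise, as in Appendix A.

\subsection{An Algebraic Lemma}
In the rest of the proof, low means $(2r+1,4r)$-low. For $K=(P,R,Q)$ define
\[
\alpha(t)=\sum_k\alpha_kt^k=\det(\Id+tQ),\qquad
\gamma(t)=\sum_k\gamma_kt^k=\alpha(t)\big[P-tR^T(\Id+tQ)^{-1}R\big].
\]
Then $\alpha_0=1$ and $\gamma_0=P$. The polynomial $\alpha_k$ has degree $k$ and weight $2k$, and $\gamma_k$ has degree $k+1$ and weight $2k$.

The invariant polynomials are generated by $P$, $\tr Q^k$ and $R^TQ^{k-1}R$ for $k\ge1$ \cite{Pro}. By Newton's identities they are also generated by the $\alpha_k$ and $\gamma_k$. So every low invariant is a polynomial in
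\[
x(K)=(\alpha_1,\dots,\alpha_{2r};\ \gamma_0,\dots,\gamma_{2r-1})
\]
that is low for these degrees and weights. We now treat $\alpha_1,\alpha_2,\dots$ and $\gamma_0,\gamma_1,\dots$ as free variables.

\begin{Lemma}\label{alg}
Let $f$ be a low polynomial. Suppose it vanishes at the coefficients of $(e^{st}\alpha(t),e^{st}\gamma(t))$ whenever $s\in\R$, $\alpha_0=1$, $\deg\alpha\le r$ and $\deg\gamma\le r-1$. Then $f=0$.
\end{Lemma}
\begin{proof}
Differentiation in $s$ acts as the derivation $\partial$ with $\partial\alpha_k=\alpha_{k-1}$, $\partial\gamma_k=\gamma_{k-1}$ and $\partial\gamma_0=0$. It preserves the hypotheses and lowers the weight. If $f\ne0$, we may therefore replace $f$ by its last nonzero derivative and assume $\partial f=0$.

Let $\mathcal I_l$ be the ideal generated by the $\alpha_k$ with $k>l$ and the $\gamma_k$ with $k\ge l$. Taking $s=0$ shows $f\in\mathcal I_r$. Let $l\ge r$ be maximal with $f\in\mathcal I_l$. A product of two generators of $\mathcal I_l$ has degree at least $2l+2$ and weight at least $4l$, so it divides no monomial of $f$. Consequently
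\[
f\equiv\gamma_lf_1+\alpha_{l+1}f_2\pmod{\mathcal I_{l+1}},
\]
where $f_1,f_2$ are not both zero and involve no generator of $\mathcal I_l$.

Since $\partial\mathcal I_{l+1}\subset\mathcal I_l$, reducing $\partial f=0$ modulo $\mathcal I_l$ gives $\gamma_{l-1}f_1+\alpha_lf_2=0$. Hence $f_1\ne0$ and $\alpha_l$ divides $f_1$. So $f$ has a monomial divisible by $\gamma_l\alpha_l$. Its degree is at least $2r+1$ and its weight is at least $4r$, a contradiction.
\end{proof}

\subsection{The Lower Bound}
Put $K_N(J,s)=\diag(J,0)+(s/N)P_S^\perp$. As $N\to\infty$, the vector $x(K_N(J,s))$ converges, locally uniformly in $(J,s)$. Its limit $x_\infty(J,s)$ consists of the corresponding coefficients of $(e^{st}\alpha_J,e^{st}\gamma_J)$, where $\alpha_J,\gamma_J$ are the two series of $J$.

Let $\mathcal K_0\subset\mathcal K$ consist of the matrices with $Q=\diag(a_i)$ and $B=(b_i)$, where the $a_i$ are distinct and the $b_i$ are nonzero. For these,
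\[
\alpha_J=\prod_i(1+ta_i),\qquad\gamma_J=\sum_ia_ib_i^2\prod_{j\ne i}(1+ta_j).
\]
The $r$ products on the right form a basis of the polynomials of degree at most $r-1$. So $(\alpha_J,\gamma_J)$ ranges over an open set of pairs with $\alpha_0=1$, $\deg\alpha\le r$ and $\deg\gamma\le r-1$.

By Lemma \ref{alg}, there is a finite set $\mathcal Z$ of points $x_\infty(J,s)$, with $J\in\mathcal K_0$ and $s>0$, on which no nonzero polynomial of degree at most $2r$ vanishes. Let $\mathcal A\subset(0,\infty)$ be the set of their $\gamma_0$ coordinates. Put
\[
\mathcal X=\{x\in\R^{4r}:\gamma_0\in\mathcal A\},\qquad
\mathcal X_0=\mathcal X\cap\{x_\infty(J,s):J\in\mathcal K_0,\ s>0\}.
\]
The restrictions of low polynomials to $\mathcal X$ form a finite-dimensional space.

Suppose a low polynomial vanishes on $\mathcal X_0$. The scaling $(P,R,Q,s)\mapsto(P,tR,t^2Q,t^2s)$, for $t\ge1$, shows that each component $f$ of fixed weight vanishes there too.
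\begin{itemize}
\item If the weight is at least $4r$, then $f$ has degree at most $2r$. It vanishes on $\mathcal Z$, so $f=0$.
\item Otherwise fix $P\in\mathcal A$. By openness, $f$ vanishes at all the points of Lemma \ref{alg} that have $\gamma_0=P$. For a large integer $D$, the polynomial $\gamma_0^Df(\alpha,P\gamma/\gamma_0)$ has the same weight as $f$, so it is low. It vanishes at all the points of Lemma \ref{alg}, so it is zero. Thus $f$ vanishes on $\mathcal X$.
\end{itemize}
Lemma \ref{interp} now supplies points $x_\infty(J_i,s_i)$ that depend only on $r$. Using \eqref{shift}, put
\[
\tau_i=\frac{s_i}{N\beta^2},\qquad K_i^{(\iota)}=K_N\big(J_i^{\tau_i+\iota\varepsilon},s_i\big),\qquad\iota=0,1 .
\]
Choose $\varepsilon$ small and $N_0$ large, both depending only on $r$. For $N\ge N_0$, the points $x(K_i^{(\iota)})$ lie in $\mathcal X$ and are as close to $x_\infty(J_i,s_i)$ as Lemma \ref{interp} requires. We obtain laws $\pi_\iota$ on the matrices $K_i^{(\iota)}/\varepsilon$ that agree on all low invariants.

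Since $J_i^\tau-\tau P_S\in\mathcal K$ for small $\tau$,
\[
\Id+\frac\rho\varepsilon D_OK_i^{(\iota)}D_O^T=\iota\rho P_S+C+\Big(1+\frac{\rho\tau_i}\varepsilon\Big)\Id
\]
for an admissible $C$. The noise power lies in $[1,\kappa]$ when $c_0$ is small. Lemma \ref{hell} with $a_0=2r+1$ and $b_0=4r$, followed by \eqref{lecam}, gives the reverse of \eqref{law2}.\qed

\end{document}
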